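\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cmll}
\usepackage{proof}

\newcommand{\lolli}{\multimap}
\newcommand{\sk}{\mathop{\mathrm{sk}}}
\newcommand{\susp}[1]{\langle #1\rangle}
\newcommand{\rn}[1]{\mathrm{#1}}

\begin{document}

\title{Skolemisation for Full First-Order Linear Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Skolemisation lets a theorem prover search for a quantifier-free proof and settle the quantifiers by unification. In linear logic this requires an additional admissibility test. Bruni, Ritter and Sch\"urmann proposed one for focused intuitionistic linear logic with $\otimes$, $\lolli$ and $!$. We give a sound and complete skolemisation for full first-order linear logic, both intuitionistic and classical. A deterministic polynomial-time test decides whether a completed skolemised derivation is admissible and, if it is, yields a first-order proof. For sequents without additive branching ($\with$ on the right, $\oplus$ on the left), the skolemised calculus is just the propositional focused calculus. Additive branching brings two further kinds of choice. We prove that, unless $\mathrm P=\mathrm{NP}$, neither can be dropped from the calculus, whatever polynomial-time test is used.
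\end{abstract}

\section{Introduction}

Focusing~\cite{andreoli} organises a sequent proof into alternating phases of invertible and non-invertible rules. The longer the phases are, the fewer choices a prover has to make. Quantifiers shorten them. An existential quantifier interrupts an invertible phase, a universal quantifier ends a focus, and the prover is left to guess the order in which to open them.

In classical logic, skolemisation disposes of this guesswork. In linear logic one cannot simply erase the quantifiers and unify. Lincoln's sequent~\cite{lincoln}
\begin{equation}\label{eq:lincoln}
\forall x.(A\otimes B(x))\vdash A\otimes\forall u.B(u)
\end{equation}
is unprovable, yet it becomes provable when the quantifiers are erased and $x$ is set to $u$. The additives cause the opposite failure. The sequent
\begin{equation}\label{eq:with}
\forall x.p(x)\vdash p(a)\with p(b)
\end{equation}
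is provable, but no single value of $x$ closes both branches.

Bruni, Ritter and Sch\"urmann~\cite{brs} proposed to erase the quantifiers \emph{before} focusing, so that phases run through them, and to filter the resulting derivations by an admissibility condition. They state soundness and completeness for the intuitionistic fragment with $\otimes$, $\lolli$, $!$, $\forall$ and $\exists$. In this paper we carry out their programme for all connectives and units, and for classical as well as intuitionistic sequents. We need a different admissibility condition even on their fragment (Example~\ref{ex:brs}), and our proofs do not depend on their results.

Section~\ref{sec:ll} fixes the first-order calculus and Section~\ref{sec:sll} the skolemised calculus SLL. Section~\ref{sec:sk} defines skolemisation and admissibility. Section~\ref{sec:meta} proves soundness, completeness and the lower bounds, and Section~\ref{sec:conc} discusses related work.

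\emph{Contributions:} The following hold for every choice of atom polarities.
\begin{enumerate}
\item A closed sequent of full intuitionistic or classical first-order linear logic is provable if and only if its skolemisation has an admissible SLL derivation, intuitionistic in the first case (Theorems~\ref{thm:sound} and~\ref{thm:complete}).
\item Admissibility is decided, and a first-order proof with shared terms is built, in time polynomial in the size of the sequent and the derivation (Proposition~\ref{prop:time} and Theorem~\ref{thm:complete}). No substitution or quantifier order has to be supplied.
\item Without additive branching, SLL has no choices beyond those of propositional focusing (Corollary~\ref{cor:pure}). This covers the fragment of~\cite{brs} together with $1$, $\top$, $0$, $\oplus$ on the right and $\with$ on the left.
\item With additive branching, SLL has two further kinds of choice. If either is removed, then no polynomial-time test makes the calculus sound and complete, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
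\end{enumerate}

\section{First-Order Linear Logic}\label{sec:ll}

We use one-sided sequents, which lets us treat both logics at once. Atoms $A$ have the form $p(t_1,\dots,t_n)$, and the signature contains a constant $c$. Formulas are given by
\[
\begin{array}{rcl}
F,G&::=&A\mid A^\perp\mid 1\mid\bot\mid\top\mid 0\mid F\otimes G\mid F\parr G\mid F\oplus G\mid F\with G\\
&\mid&{!F}\mid{?F}\mid\exists x.F\mid\forall u.F .
\end{array}
\]
Figure~\ref{fig:ll} shows the cut-free two-zone calculus LL~\cite{andreoli}, with unrestricted context $\Gamma$ and linear context $\Delta$. Throughout, $S$ is a closed end-sequent with empty $\Gamma$.

The rules for $\parr,\bot,?,\forall,\exists$ are \emph{silent}, and so are the formulas with these main connectives. All other rules are \emph{steps}. A formula is \emph{void} if it is built from $\bot$ and formulas $?F$ by $\parr$ and quantifiers. Silent rules remove a void formula from the linear context entirely.

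\begin{figure}[t]
\begin{gather*}
\infer[\rn{ax}]{\vdash\Gamma;A,A^\perp}{}\qquad
\infer[1]{\vdash\Gamma;1}{}\qquad
\infer[\top]{\vdash\Gamma;\Delta,\top}{}\qquad
\infer[!]{\vdash\Gamma;{!F}}{\vdash\Gamma;F}\\[1ex]
\infer[\otimes]{\vdash\Gamma;\Delta_1,\Delta_2,F\otimes G}{\vdash\Gamma;\Delta_1,F&\vdash\Gamma;\Delta_2,G}\qquad
\infer[\with]{\vdash\Gamma;\Delta,F\with G}{\vdash\Gamma;\Delta,F&\vdash\Gamma;\Delta,G}\\[1ex]
\infer[\oplus]{\vdash\Gamma;\Delta,F_1\oplus F_2}{\vdash\Gamma;\Delta,F_i}\qquad
\infer[\rn{copy}]{\vdash\Gamma,F;\Delta}{\vdash\Gamma,F;\Delta,F}\\[1ex]
\infer[\parr]{\vdash\Gamma;\Delta,F\parr G}{\vdash\Gamma;\Delta,F,G}\qquad
\infer[\bot]{\vdash\Gamma;\Delta,\bot}{\vdash\Gamma;\Delta}\qquad
\infer[?]{\vdash\Gamma;\Delta,{?F}}{\vdash\Gamma,F;\Delta}\\[1ex]
\infer[\exists]{\vdash\Gamma;\Delta,\exists x.F}{\vdash\Gamma;\Delta,F\{t/x\}}\qquad
\infer[\forall\ (u\mbox{ not free in }\Gamma,\Delta)]{\vdash\Gamma;\Delta,\forall u.F}{\vdash\Gamma;\Delta,F}
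\end{gather*}
\caption{First-order linear logic (LL)}\label{fig:ll}
\end{figure}

\paragraph{Intuitionistic sequents.}
We write $F_1,\dots,F_n\vdash G$ as $\vdash\cdot\,;F_1^\perp,\dots,F_n^\perp,G$, with $F\lolli G=F^\perp\parr G$. A subformula is an \emph{output} if it comes from a positive position of the two-sided sequent. A derivation is \emph{intuitionistic} if each of its sequents contains exactly one output. These are the usual two-zone derivations of intuitionistic linear logic, written on one side.

The conclusion of a $\otimes$-rule has one output fewer than its premises together. For any other rule, the conclusion has as many outputs as each premise. Hence:
\begin{description}
\item[(Out)] A derivation is intuitionistic if and only if each leaf has exactly one output.
\end{description}
Only $\top$-leaves can fail this condition.

\paragraph{Occurrences.}
An \emph{occurrence} is a node of the syntax trees of $S$ or of a copy. Each copy rule creates a new tree with new bound variables. We attach that tree to the stored $?$-occurrence through a new \emph{copy node}, which counts as the principal occurrence of the copy rule. Every occurrence is its own ancestor and descendant.

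A \emph{rule for} $q$ is a rule with principal occurrence $q$. A step \emph{touches} its principal occurrence; ax and $\top$ touch their whole linear context. Each $\forall$-occurrence has its own new \emph{Skolem constant}, and we use the same letter $u$ for both.

We write $e\le e'$, and say that $e'$ is above $e$, if the rule $e$ lies on the path from the root to $e'$. The meet in this order is $e\wedge e'$. A \emph{subtree} consists of all rules above a given one. Two facts are immediate from the rules, the second because only $\with$ duplicates linear formulas.
\begin{description}
\item[(Anc)] If $q$ is principal in $e$ or belongs to the linear context of its conclusion, then every proper ancestor of $q$ has a rule strictly below $e$.
\item[(Uniq)] Two distinct rules for the same occurrence lie above different premises of a $\with$-rule.
\end{description}

\paragraph{Regions.}
The $\with$- and $!$-steps are \emph{boxes}. Cutting a derivation at the premises of its boxes divides it into \emph{regions}. A region is a tree whose leaves are ax, $1$, $\top$, $\with$ and $!$ rules. These are its \emph{terminal} rules, and the others are \emph{inner}. The regions themselves form a tree, whose order we also write $\le$. By (Uniq), the regions $\le R$ together contain at most one rule for each occurrence.

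For a rule $e$ in a region $\ge R$, let $e^R$ be $e$ if $e\in R$, and otherwise the box of $R$ below $e$.

\begin{definition}[Pre-derivations]
A \emph{pre-derivation} is built from the rules of LL, with two changes. First, each $\forall$-rule instantiates its variable by its Skolem constant, with no freshness condition. Second, a void formula may be \emph{discarded} where it is introduced or at the root of a region; discarding does not count as a rule. A pre-derivation is \emph{regular} if nothing is discarded, all witnesses are closed, and each Skolem constant in the witness of an $\exists$-rule has its $\forall$-rule below that rule.
\end{definition}

Facts (Anc) and (Uniq) hold for pre-derivations. A regular pre-derivation is a derivation, with Skolem constants read as Eigen-variables. Indeed, $u$ could occur in the conclusion of a rule for $u$ only if there were a second rule for $u$ below it. Conversely, any derivation of $S$ becomes regular when we rename its Eigen-variables and replace all other free variables by $c$.

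\section{Skolemised Focused Linear Logic}\label{sec:sll}

The formulas $K$ of SLL are quantifier-free. For each predicate symbol, one of its two signs is declared positive. The \emph{positive} formulas $P$ are the positive literals and the formulas with main connective $\otimes,1,\oplus,0$ or $!$. The others are \emph{negative}, written $N$. Skolemisation will mark some $\with$-formulas as \emph{guarded} and some positive formulas as \emph{suspendable}.

We write $(\Gamma;\Delta)^\flat$ for the \emph{flattening} of $\Gamma;\Delta$, obtained by applying the rules $\parr$, $\bot$ and $?$ exhaustively. A formula in focus is written $[K]$ and a suspended formula $\susp P$. The context $\Delta^\circ$ is $\Delta$ with each $\susp P$ replaced by $P$.

\begin{figure}[t]
\begin{gather*}
\infer[\top]{\Vdash\Gamma;\Delta,\top}{\Delta=\Delta^\circ}\qquad
\infer[\with]{\Vdash\Gamma;\Delta,K_1\with K_2}{\Vdash(\Gamma;\Delta^\circ,K_1)^\flat&\Vdash(\Gamma;\Delta^\circ,K_2)^\flat}\\[1ex]
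\infer[\rn{focus}]{\Vdash\Gamma;\Delta,P}{\Vdash\Gamma;\Delta,[P]}\qquad
\infer[\rn{copy}]{\Vdash\Gamma,K;\Delta}{\Vdash\Gamma,K;\Delta,[K']}\\[1ex]
\infer[\rn{ax}]{\Vdash\Gamma;L',[L]}{}\qquad
\infer[1]{\Vdash\Gamma;[1]}{}\qquad
\infer[!]{\Vdash\Gamma;[{!K}]}{\Vdash(\Gamma;K)^\flat}\\[1ex]
\infer[\otimes]{\Vdash\Gamma;\Delta_1,\Delta_2,[K_1\otimes K_2]}{\Vdash\Gamma;\Delta_1,[K_1]&\Vdash\Gamma;\Delta_2,[K_2]}\qquad
\infer[\oplus]{\Vdash\Gamma;\Delta,[K_1\oplus K_2]}{\Vdash\Gamma;\Delta,[K_i]}\\[1ex]
\infer[\rn{blur}]{\Vdash\Gamma;\Delta,[N]}{\Vdash(\Gamma;\Delta,N)^\flat}\qquad
\infer[\rn{suspend}\ (P\mbox{ suspendable})]{\Vdash\Gamma;\Delta,[P]}{\Vdash\Gamma;\Delta,\susp P}
\end{gather*}
\caption{The calculus SLL. The contexts $\Delta$ contain no focus. In copy, $K'$ is a new copy of $K$. In ax, the principal formula $L$ is a positive literal, and $L'$ is a negative literal with the same predicate symbol.}\label{fig:sll}
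\end{figure}

\begin{definition}[Proof Theory]
The rules of SLL are those of Figure~\ref{fig:sll}, subject to the following \emph{priority convention} for sequents without focus. If the linear context contains $\top$, the $\top$-rule must be used. Otherwise, if it contains an unguarded $\with$, the $\with$-rule must be applied to the leftmost one.
\end{definition}

The axiom does not inspect terms; that is left to the admissibility test. Without the two marks, SLL is a propositional focused calculus in the style of~\cite{andreoli}, with a fixed order of inversion. The marks add two choices: a guarded $\with$ may be postponed, and a focus may be suspended until a $\with$-rule has been passed.

If we erase the brackets and the rules focus, blur and suspend from an SLL derivation, a tree of steps between flattened sequents remains. We call any such tree of steps a \emph{plain derivation}, whether or not it obeys the focusing discipline and the priority convention. We apply the vocabulary of Section~\ref{sec:ll} to plain derivations, and hence to SLL derivations. Fact (Out) holds for them too.

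\section{Skolemisation}\label{sec:sk}

\begin{definition}[Skolemisation]
The formula $\sk(F)$ results from $F$ by erasing all quantifiers, replacing each universal variable by its Skolem constant and leaving existential variables free. Each node remembers the occurrence it comes from. A $\with$ is \emph{guarded} if in $F$ it is reached from an $\exists$ by passing only through quantifiers and $\parr$. A positive formula is \emph{suspendable} if the block of quantifiers directly in front of it contains a $\forall$. The sequent $\sk(S)$ is obtained by skolemising each formula of $S$ and flattening.
\end{definition}

Given a derivation of $S$, keep its steps, forget its witnesses, and skolemise and flatten its sequents. The result is a plain derivation of $\sk(S)$, its \emph{skeleton}. The admissibility test goes in the other direction. It reinserts the silent rules, unifies, and checks that the rules can be put in a legal order.

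\begin{definition}[Expansion]\label{def:exp}
Let $D$ be a plain derivation of $\sk(S)$, and let $O$ assign a set $O(R)$ of $\forall$-occurrences to each region $R$. The \emph{expansion} $D[O]$ is built upwards from $S$ by performing the steps of $D$. Before a step $n$ of region $R$, we examine each silent formula $q$ of the linear context, including those that arise in the process. Let $U$ be the set of steps $\ge n$ that touch a descendant of $q$.
\begin{description}
\item[(E1)] If $U$ is empty, discard $q$.
\item[(E2)] Otherwise, if all of $U$ lies strictly above one $\with$-step $w$ of $R$, and no descendant of $q$ is in $O(R)$, then $q$ \emph{waits for} $w$.
\item[(E3)] Otherwise apply the rule for $q$, with a new metavariable as witness if it is an $\exists$-rule.
\end{description}
Then perform $n$. A $\otimes$-step sends each waiting formula towards its $w$.
\end{definition}

This is well defined, with the invariant that the current linear context skolemises and flattens to the one in $D$. Every linear formula of $D$ is touched somewhere above the place where it appears. So a discarded formula is void, and $D$ sends all linear parts of a waiting formula towards $w$. A waiting formula keeps waiting until $w$, and therefore reaches no other terminal step of $R$. Finally, if $n$ touches a descendant of $q$, then $q$ is neither discarded nor sent elsewhere on the way to $n$, and it cannot wait at $n$. So the formulas needed by $n$, including a stored formula to be copied, are present.

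Once its axioms are unified, $D[O]$ is a pre-derivation. We next describe the obstruction to reordering it.

\begin{definition}[Precedence]
In a pre-derivation, a rule \emph{uses} its principal occurrence, and a terminal rule also uses the whole linear context of its conclusion. Let $e$ be an inner rule of a region $R$, and let $f$ be a rule in a region $\ge R$. We put $e\prec f^R$ if
\begin{description}
\item[(P1)] $e$ is the rule for the parent of an occurrence used by $f$, or
\item[(P2)] $e$ is the rule for a $\forall$-occurrence $u$, and $u$ occurs in the witness of $f$.
\end{description}
\end{definition}

\begin{definition}[Knots]
Let $n$ be a $\otimes$-rule of a region $R$. Its \emph{sectors} partition $R\setminus\{n\}$. The \emph{left} and \emph{right} sectors consist of the rules of $R$ above the two premises of $n$. For each $m<n$ in $R$ there is a further sector $Z_m=\{e\in R\mid e\wedge n=m\}$.

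Let $Y$ be a set of inner rules of $R$. The undirected graph $G(n,Y)$ has the sectors as vertices. It joins the sectors of $e$ and $e'$ whenever $e\in Y$, $e\prec e'$ and $e,e'\ne n$.

A rule $n\in Y$ is \emph{free in} $Y$ if no $e\in Y$ satisfies $e\prec n$ and, in case $n$ is a $\otimes$-rule, its left and right sectors are not connected in $G(n,Y)$. A \emph{knot} is a nonempty set $Y$ of inner rules of one region that has no free member.
\end{definition}

\begin{definition}[Admissibility]\label{def:adm}
A plain derivation $D$ of $\sk(S)$ is \emph{admissible} if the following procedure accepts it. Initially every $O(R)$ is empty.
\begin{enumerate}
\item Build $D[O]$ and compute a most general simultaneous unifier $\sigma$ of the pairs of atoms in its axioms. If there is none, reject.
\item Call $(R,u)$ a \emph{violation} if $u$ occurs in $X\sigma$ for a metavariable $X$ introduced in $R$, but no region $\le R$ of $D[O]$ contains a rule for $u$. If there are violations, add $u$ to $O(R)$ for each of them. In that case return to~1 if $O$ has grown, and reject if it has not.
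\item Apply $\sigma$ and replace the remaining metavariables by $c$. Accept if and only if the resulting pre-derivation has no knot.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:time}
Admissibility is decidable in time polynomial in the size of $S$ and $D$.
\end{proposition}
\begin{proof}
If $D$ has $k$ steps, there are at most $k$ regions and $(k+1)(|S|+1)$ occurrences. Each region of $D[O]$ has at most one rule per occurrence, and every round but the last enlarges $O$. A most general unifier can be computed as a directed acyclic graph in linear time~\cite{pw}, and whether $u$ occurs in $X\sigma$ is a reachability question in that graph.

To detect knots in a region, start with all its inner rules and delete free members as long as possible. A nonempty remainder is a knot. Conversely, a rule that is free in $Y$ is free in every subset of $Y$ containing it, so no member of a knot is ever deleted. \qed
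\end{proof}

\begin{example}
In one-sided form, (\ref{eq:lincoln}) is $\vdash\cdot\,;\exists x.(A^\perp\parr B(x)^\perp),\,A\otimes\forall u.B(u)$. The expansion has one region, and unification sets $x$ to $u$. Thus ${\otimes}\prec\forall\prec\exists\prec{\parr}$. The $\parr$-rule precedes both axioms, so it connects the left and right sectors of the $\otimes$-rule. These four rules form a knot.
\end{example}

\begin{example}
In (\ref{eq:with}) the hypothesis waits for the $\with$-step and receives one metavariable in each branch, so the derivation is admissible. Now consider
\[
\forall x.\exists u.r(x,u)\vdash\exists y.\bigl(r(a,y)\with\exists z.r(t,z)\bigr)
\]
with $a,t$ closed. In the first round the hypothesis again waits, and $y$ is set to $u$. This is a violation in the root region. In the second round the hypothesis is opened below the $\with$-step, so both branches share the metavariable for $x$. The derivation is admissible exactly when $t=a$.
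\end{example}

\begin{example}\label{ex:brs}
The test of \cite[Definition~2]{brs} works at individual axioms. The two sides of a tensor carry labels $a_L$ and $a_R$, and an axiom annotated with $a_L$ is refused if $a_R$ occurs in some $x\sigma^n$. As printed, $x$ ranges over all variables substituted by $\sigma$, and both premises of $\otimes R$ share $\sigma$. The provable sequent $A,\forall x.B(x)\vdash A\otimes\forall u.B(u)$ is then refused at the axiom for $A$, since $x$ receives the value $u(a_R)$.

One might instead restrict $x$ to the variables that annotate the axiom. Then
\[
\forall x.(A\otimes B(x)),\ A\lolli C\vdash C\otimes\forall u.B(u)
\]
is accepted, since none of its three axioms carries both $x$ and the left label of the goal. But this sequent is unprovable: replacing $C$ by $A$ and cutting with $\vdash A\lolli A$ would give (\ref{eq:lincoln}). This is why knots take account of paths through several axioms.
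\end{example}

\section{Meta Theory}\label{sec:meta}

As in~\cite{brs}, \emph{soundness} means that skolemisation preserves provability, and \emph{completeness} that a first-order proof can be recovered. Both proofs go through the following relation.

\begin{definition}[Fitting]
A regular derivation $\pi$ of $S$ \emph{fits} a plain derivation $D$ of $\sk(S)$ if their steps can be identified so that:
\begin{description}
\item[(F1)] corresponding steps are of the same kind and touch the same occurrences, and the same steps lie above each premise of each box;
\item[(F2)] for each subtree of $\pi$ and each region $R$, the steps of $R$ in that subtree are closed under the meet of $D$.
\end{description}
\end{definition}
Condition (F1) also identifies the regions of $\pi$ and $D$.

\subsection{Soundness}

We first normalise a first-order derivation, then focus its skeleton, and finally show that the result passes the test.

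\begin{lemma}[Normal derivations]\label{lem:normal}
If $S$ is derivable, it has a regular derivation $\pi$ such that:
\begin{description}
\item[(N1)] no $\top$-step has a silent formula in its linear context;
\item[(N2)] the skeleton of $\pi$ obeys the priority convention;
\item[(N3)] if an inner step of the skeleton introduces a positive formula $P$ into a premise as an immediate subformula or as a copy, then either $P$ is principal in the same region, or $P$ is suspendable and reaches a $\with$-step of that region.
\end{description}
If $S$ has an intuitionistic derivation, $\pi$ can be chosen intuitionistic.
\end{lemma}
\begin{proof}
Define the \emph{weight} of a derivation as follows. A $\with$-step takes the maximum over its premises, any other step takes their sum plus one, and silent rules change nothing. We prove (N1)--(N3) for all derivable sequents made of instances of occurrences, and make the derivation regular at the end. The induction is on the least weight of a derivation, and then on the number of connectives and quantifiers in the linear context. Eigen-variables and duplicated copies are renamed apart when necessary.

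Among the derivations of least weight, call one \emph{minimal} if its root region $R$ has the fewest steps. Take a minimal derivation.

Suppose that the conclusion of a step $n$ of $R$, as it appears in the skeleton, contains $\top$ or an unguarded $\with$. We replace the subderivation at $n$. If $\top$ is present, decompose all silent formulas and apply the $\top$-rule. Otherwise, the leftmost unguarded $\with$ is reached from a formula of the sequent through $\forall$ and $\parr$ only. The usual inversions of $\forall$, $\parr$ and $\with$ do not increase weight, so we may begin with these rules. In both cases the steps of $R$ at or above $n$ are replaced by a single step. By minimality, $n$ is therefore terminal. Making this replacement at every such $n$ gives a minimal derivation that satisfies (N1) and (N2) in $R$.

Now suppose that (N3) fails at a step $n$ of $R$, which introduces $\vec Q.P$ for a block $\vec Q$ of quantifiers. Then $P$, possibly under part of $\vec Q$, reaches a terminal step $t$ of $R$ as a side formula. This is a $\top$- or $\with$-step, since a positive literal in an axiom is principal. Let $\Xi$ consist of the linear principal formula of $n$, if any, and the linear side formulas of its other premise, if any. Delete $n$, the subderivation of its other premise, and the rules for $\vec Q$ in $R$. On the path from $n$ to $t$, carry $\Xi$ in place of $\vec Q.P$ and its subformulas. This is possible because the path contains no box before $t$.

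If $t$ is a $\top$-step, it absorbs $\Xi$. If $t$ is a $\with$-step, then $P$ is not suspendable, so $\vec Q$ is purely existential. In that case we reapply the deleted rules at the start of both premises of $t$. In either case the weight has not increased and $R$ has lost a step, contradicting minimality. So (N3) holds in $R$.

It remains to treat the premises of the boxes of $R$. If $R$ has a step other than $\with$, they have derivations of smaller weight. Otherwise its only step is a $\with$, whose premises have no larger weight and smaller linear contexts. So the induction hypothesis applies to them.

In the intuitionistic case, minimise over intuitionistic derivations. Every new or altered leaf has exactly one output; in particular, $\Xi$ has as many outputs as $\vec Q.P$. By (Out), the transformations stay within this class. \qed
\end{proof}

\begin{lemma}[Focusing through quantifiers]\label{lem:focus}
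A regular derivation $\pi$ satisfying (N1)--(N3) fits an SLL derivation $D$ of $\sk(S)$. If $\pi$ is intuitionistic, so is $D$.
\end{lemma}
\begin{proof}
We rearrange each region of the skeleton, by induction on the part of it above a step $n$. We keep the steps, the linear contexts at the root and at the terminal steps, and the priority convention. We also ensure that a positive formula which is introduced as in (N3), and is principal within that part, is principal immediately.

If $n$ is terminal there is nothing to do. Let $n$ be a $\otimes$-step with linear conclusion $\Delta_1,\Delta_2,K_1\otimes K_2$, and let $D_1,D_2$ be the rearranged trees above its premises. If $K_i$ is positive and principal at a step $n_i$ of $D_i$, write $D_i=C_i[E_i]$, where $E_i$ is the subtree at $n_i$, with linear conclusion $\Delta_i',K_i$. Otherwise let $C_i$ be the empty context, $E_i=D_i$ and $\Delta_i'=\Delta_i$. The new tree is
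\[
C_1[\,C_2[\,n(E_1,E_2)\,]\,].
\]
On the path to the hole of $C_1$ we replace $K_1$ by $\Delta_2,K_1\otimes K_2$. On the path to the hole of $C_2$ we replace $K_2$ by $\Delta_1',K_1\otimes K_2$. For $\oplus$ and copy we take $C_1[n(E_1)]$, replacing $K_1$ by the principal formula and by nothing, respectively.

The altered linear contexts contain only formulas from conclusions of inner steps and of the $n_i$. So they contain neither $\top$ nor an unguarded $\with$. Within $D_i$, only the adjacency just below $n_i$ is broken, and $K_i$ was not introduced in $D_i$. So the property of positive formulas is maintained. Copies remain legal too. A formula is stored only when a negative formula is flattened, and the steps above a premise where this happens stay above it.

The resulting plain derivation becomes an SLL derivation $D$ when we insert focus, blur and suspend. By (N3), each positive formula introduced under focus is either decomposed at once or can be suspended until a $\with$-step.

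Condition (F1) holds by construction and (N1). Each $D_i$ embeds into the new tree in a way that preserves meets, which gives (F2) by induction. The last claim follows from (Out). \qed
\end{proof}

\begin{lemma}[Excluding knots]\label{lem:knot}
Let $h$ be an injective map from the rules of a region of a pre-derivation to a finite rooted tree. Suppose that $e\prec e'$ implies $h(e)<h(e')$, and that the preimage of every subtree is closed under meets. Then the region has no knot.
\end{lemma}
\begin{proof}
Let $Y$ be a nonempty set of inner rules, and choose $n\in Y$ with $h(n)$ minimal. No member of $Y$ precedes $n$, so we may assume that $n$ is a $\otimes$-rule.

Deleting the nodes $\le h(n)$ leaves disjoint subtrees. Call their nonempty preimages \emph{blocks}. The blocks are disjoint, are closed under meets, and avoid $n$. They cover $Y\setminus\{n\}$, and every edge of $G(n,Y)$ comes from a pair $e\prec e'$ within one block.

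Order the sectors $Z_m$ according to $m$, with the left and right sectors on top. No block intersects both the left and the right sector, since it would then contain $n$. So each block has a highest sector. If a block intersects $Z_m$ and a higher sector, then it contains $m$, by closure under meets.

Colour the left sector red and the right sector blue, and then colour the $Z_m$ from the top down. If $m$ lies in a block whose highest sector is higher than $Z_m$, give $Z_m$ the colour of that sector. Otherwise colour it red. Now every sector that intersects a block has the colour of that block's highest sector. So no edge of $G(n,Y)$ joins different colours, and $n$ is free in $Y$. \qed
\end{proof}

\begin{lemma}\label{lem:fit}
If a regular derivation $\pi$ fits a plain derivation $D$, then $D$ is admissible.
\end{lemma}
\begin{proof}
Call $O$ \emph{correct} if, whenever $u\in O(R)$, the derivation $\pi$ has a rule for $u$ in a region $\le R$. The initial $O$ is correct. We follow one round of the procedure with a correct $O$.

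\smallskip\noindent\emph{(a) If $D[O]$ has a rule $e$ for $q$ in region $R$, then $\pi$ has a rule $h(e)$ for $q$ in a region $\le R$.}
For a step, take $h(e)=e$. Let $e$ be silent, with $U\ne\emptyset$ as in Definition~\ref{def:exp}. If a descendant of $q$ is in $O(R)$, use correctness and (Anc). Otherwise, suppose that the claim fails.

By (Anc), each step in $U$ has a rule for $q$ below it in $\pi$, and this rule must lie strictly above a box of $R$. By (Uniq), it is the same box $w$ for all steps in $U$. Since (E2) did not apply, $w$ is a $!$-step. Linear formulas above its premise descend from its principal formula or from copies made above it. So some step $\ge w$ is a rule for a proper ancestor of $q$. But in $D[O]$ that ancestor also has a rule strictly below $e$, contradicting (Uniq). This proves (a).

By (Uniq) we obtain:
\begin{quote}
$(*)$ Any rule for $q$ in $\pi$ whose region is comparable with $R$ is $h(e)$.
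\end{quote}
For each $e$, choose a step $a(e)\ge e$ of $D[O]$ that touches a descendant of $q$, taking $a(e)=e$ for a step. By (Anc) and $(*)$, we have $h(e)\le a(e)$ in $\pi$.

\smallskip\noindent\emph{(b) Unification succeeds, and $O$ stays correct.}
Let $\theta$ send the metavariable of each $\exists$-rule $e$ to the witness of $h(e)$. By $(*)$, it turns each axiom of $D[O]$ into the corresponding axiom of $\pi$. So $\sigma$ exists and $\theta$ is an instance of it. If $u$ occurs in $X\sigma$, where $X$ belongs to $e$, then $u$ occurs in the witness of $h(e)$. By regularity, $\pi$ has a rule for $u$ below $h(e)$. Hence stage~2 preserves correctness.

\smallskip\noindent\emph{(c) Stage 2 does not reject.}
Suppose that there are violations, and choose one, $(R,u)$, with $R$ minimal. We show that $u\notin O(R)$. By minimality, $u$ does not occur in $X\sigma$ for any $X$ introduced in a region $<R$.

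Some axiom of $D[O]$ in a region $\ge R$ contains $u$ before $\sigma$ is applied. Otherwise, replace $u$ by $c$ in $X\sigma$ for every $X$ introduced in a region $\ge R$. Axioms in those regions remain unified, because $u$ is replaced throughout them. The other axioms do not mention these metavariables. We would thus have a unifier that is not an instance of $\sigma$.

By (Anc), $D[O]$ has a rule $g$ for $u$ below this axiom. As $(R,u)$ is a violation, $g$ lies in a region $>R$; put $w=g^R$. By (b), $\pi$ has a rule for $u$ in a region $\le R$. The steps for the ancestors of $u$ lie strictly below that rule, so none of them is $\ge w$. By (Uniq), they are also the steps for these ancestors below $g$ in $D[O]$. So the outermost ancestor of $u$ that is decomposed on the path from $w$ to $g$ is silent, and it belongs to the linear context of $w$. It has therefore waited for $w$, which requires $u\notin O(R)$.

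\smallskip\noindent\emph{(d) Stage 3 accepts.}
We apply Lemma~\ref{lem:knot} to $h$ on a region $R$. It is injective there by (Uniq).

Let $e\prec f^R$ by (P1) or (P2). Suppose first that $f$ is a $\with$-step and (P1) concerns one of its side formulas. Then some step $a$ above $f$ touches a descendant of that formula, and $h(e)<a$ by (Anc) and $(*)$. In all other cases $h(e)<h(f)$: for (P1) by (Anc) and $(*)$, and for (P2) by (b) and $(*)$. This is what we need if $f\in R$, and otherwise we put $a=a(f)$. In each remaining case, $f^R$ is a box and $h(e)<a$ for a step $a$ above it. Since $h(e)$ lies in a region $\le R$ and differs from $f^R$, we get $h(e)<f^R=h(f^R)$.

Finally, let $e,e'\in R$ be incomparable, with $h(e),h(e')$ in a subtree $T$ of $\pi$. The steps $b=a(e)^R$ and $b'=a(e')^R$ lie above $e$ and $e'$ in $D[O]$, and above $h(e)$ and $h(e')$ in $\pi$. So $b,b'\in T$. The meet $e\wedge e'=b\wedge b'$ is the meet of $b$ and $b'$ in $D$, and it lies in $T$ by (F2). Hence the preimage of $T$ is closed under meets. \qed
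\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Fix any atom polarities. If the closed sequent $S$ is derivable in LL, then $\sk(S)$ has an admissible SLL derivation. If $S$ is derivable intuitionistically, this derivation can be chosen intuitionistic.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:normal}, \ref{lem:focus} and~\ref{lem:fit} in turn. \qed
\end{proof}

\subsection{Completeness}

To recover a first-order proof, we repeatedly move a free rule to the root.

\begin{lemma}[Sequentialisation]\label{lem:seq}
Disregard unrestricted contexts. A region without knots can be rearranged in polynomial time, keeping its rules and the linear contexts at its root and terminal rules, so that $e\prec e'$ implies $e<e'$. Every subtree of the result is closed under the meet of the original region.
\end{lemma}
\begin{proof}
We use induction on the number of inner rules. We need only two properties of $\prec$: it starts at inner rules, and it relates the rule that introduces a linear formula to the unique rule of the tree that uses it. Discarded formulas play no part.

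If there are inner rules, let $Y$ be the set of all of them and choose $n$ free in $Y$. Since $n$ has no predecessor, its linear principal formula, if it has one, is already present at the root.

If $n$ has one premise, apply it at the root and carry the formulas it introduces along the path to its old position. This leaves a smaller tree above $n$.

Let $n$ be a $\otimes$-rule for $F_1\otimes F_2$. Colour red the sectors connected to the left sector in $G(n,Y)$, and colour the others blue. The right sector is blue, and $\prec$ relates no rules of different colours. Give each linear formula other than $F_1\otimes F_2$ the colour of the rule that uses it.

Consider a rule $m<n$. Its linear principal formula has the colour of $m$. So do the formulas it introduces, because $m$ precedes their users, none of which is $n$. So do the formulas it sends to a premise that does not lead to $n$, because they are used in $Z_m$. Moreover, the left premise of $n$ is entirely red and the right premise entirely blue.

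Now delete $n$ and all blue rules and formulas, and replace $F_1\otimes F_2$ by $F_1$. This leaves a correct tree with conclusion $\Delta_{\rm red},F_1$. Symmetrically we obtain a tree with conclusion $\Delta_{\rm blue},F_2$. Join the two by $n$.

In both cases the smaller trees embed into the original one, preserving meets and the sides of $\otimes$-rules. Their sectors are thus restrictions of the original sectors, and a knot in one of them would be a knot in the original. So the induction hypothesis applies. There is one such stage per inner rule, and each takes polynomial time. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $D$ be an admissible plain derivation of $\sk(S)$, for instance an admissible SLL derivation. Then a regular derivation of $S$ that fits $D$ can be built in time polynomial in the size of $S$ and $D$, with terms represented as directed acyclic graphs. It is intuitionistic if $D$ is.
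\end{theorem}
\begin{proof}
Take the pre-derivation accepted in Definition~\ref{def:adm} and apply Lemma~\ref{lem:seq} to each region. The regions still join up, since the linear contexts at their boundaries are unchanged.

Let $f$ be a copy rule, and let $e$ be the $?$-rule that stored its formula, in region $R$. Then $e\prec f^R$ by (P1), so $e$ is still below $f$. We can therefore recompute the unrestricted contexts from the root.

Next let $u$ occur in the witness of a rule $f$. There is no violation, so a rule $e$ for $u$ lies in a region $R$ at or below that of $f$. By (P2) we have $e\prec f^R$, so $e$ is now below $f$.

Finally, decompose each discarded formula by silent rules, using $c$ for all witnesses. The result is regular, and hence a derivation of $S$. It satisfies (F1) by construction and (F2) by the last claim of Lemma~\ref{lem:seq}. Its leaves have the same linear occurrences as those of $D$, so (Out) settles the intuitionistic case. \qed
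\end{proof}

Together with Lemma~\ref{lem:fit}, this shows that $D$ is admissible if and only if some regular derivation fits it.

\begin{corollary}\label{cor:pure}
Suppose that the one-sided form of $S$ contains no $\with$. Then $S$ is derivable if and only if $\sk(S)$ has an admissible derivation in the propositional focused calculus, that is, in SLL without marks. The same holds with intuitionistic derivations on both sides.
\end{corollary}
\begin{proof}
Nothing is guarded. No completed derivation uses suspend, because only a $\with$-rule can release a suspended formula. Apply Theorems~\ref{thm:sound} and~\ref{thm:complete}. \qed
\end{proof}

\subsection{Lower Bounds}

We now show that Corollary~\ref{cor:pure} does not extend to additive branching, even with a different polynomial-time test, unless $\mathrm P=\mathrm{NP}$.

We reduce from monotone 3-satisfiability, which is NP-complete~\cite[problem LO2]{gj}. An instance $\varphi$ is a nonempty list of clauses. Clause $j$ requires that one of three variables $z_{j1},z_{j2},z_{j3}$ take a prescribed value $v_j\in\{\mathsf t,\mathsf f\}$. We read $\mathsf t$ and $\mathsf f$ as distinct constants. A solution in arbitrary terms gives a Boolean solution when every term other than $\mathsf t$ is replaced by $\mathsf f$.

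In the next two lemmas atom polarities are arbitrary, and uniqueness is up to the names in copies. The sequents contain no $\top$, so by (Out) all their derivations are intuitionistic.

\begin{lemma}[Without suspension]\label{lem:nosusp}
From $\varphi$ one can compute in polynomial time an intuitionistic sequent $S$ with a single additive connective, and a derivation $D$, such that $S$ is provable if and only if $\varphi$ is satisfiable, and $D$ is the only SLL derivation of $\sk(S)$ that does not use suspend.
\end{lemma}
\begin{proof}
For clause $j$ take a function symbol $f_j$ and new variables $w_j,w_j'$. Let $s_1,\dots,s_k$ list the terms $f_j(z_{j1}),f_j(z_{j2}),f_j(z_{j3})$ for all $j$. Let $t_1,\dots,t_k$ list the terms $f_j(v_j),f_j(w_j),f_j(w_j')$. Then $\varphi$ is satisfiable if and only if some substitution $\theta$ makes the two lists equal as multisets. Let $\vec z$ list all their variables, let $g$ be a propositional atom, and let $S$ be
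\begin{multline*}
!\forall y.\exists u.(g\lolli p(y,u))\\
\vdash\exists\vec z\,\vec x\,\vec x'.\Bigl(\bigotimes_{i\le k}(g\lolli p(s_i,x_i))\ \with\ \bigotimes_{i\le k}(g\lolli p(t_i,x_i'))\Bigr).
\end{multline*}

Given a closed $\theta$, copy the hypothesis $k$ times, with witnesses $s_i\theta$ and Eigen-variables $u_i$. Instantiate $\vec z$ by $\theta$, each $x_i$ by $u_i$, and $\vec x'$ by the matching permutation of the $u_i$. Both branches then close.

Conversely, take a regular derivation of $S$. It has exactly one $\with$-rule, and the rules for $\vec z,\vec x,\vec x'$ lie below it. Let $\theta$ give their witnesses. Above the left premise, each $p(s_i,x_i)$ meets in an axiom the literal $p(y,u)^\perp$ of a copy of its own. So $x_i\theta$ is the Skolem constant of that copy. By regularity, both quantifiers of the copy are opened below the $\with$-rule, and the witness for $y$ is $s_i\theta$. These $k$ copies therefore also pass to the right premise. There they cannot be weakened, and they must meet the $k$ literals $p(t_i,x_i')$. So $\theta$ equates the two multisets.

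In $\sk(S)$ the stored formula is $g\otimes p(y,u)^\perp$. Without suspend, a copy is followed at once by a $\otimes$-step. Its left premise has $g$ as its only output and needs a literal $g^\perp$, which no copy supplies. So copy cannot succeed while the linear context consists of a single output. The derivation must thus begin with the $\with$-step and decompose both tensors, reaching linear contexts of the form $g^\perp,p(\dots)$. Each of these needs a copy to match $p$, and allows only one, since it has only one $g^\perp$. The remaining rules are forced, and they succeed. \qed
\end{proof}

\begin{lemma}[Without guards]\label{lem:noguard}
From $\varphi$ one can compute in polynomial time an intuitionistic sequent $S$ without exponentials, and a derivation $D$, such that $S$ is provable if and only if $\varphi$ is satisfiable, and $D$ is the only SLL derivation of $\sk(S)$ when every $\with$ is treated as unguarded.
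\end{lemma}
\begin{proof}
For terms not containing $x$ or $y$, let $H(a_1,a_2;b_1,b_2)$ be
\[
\bigl(\forall x.(p(x,a_1)\oplus p(x,a_2))\bigr)\lolli\exists y.\bigl(p(b_1,y)\with p(b_2,y)\bigr).
\]
Its one-sided form is
\[
\bigl(\exists x.(p(x,a_1)^\perp\with p(x,a_2)^\perp)\bigr)\parr\bigl(\exists y.(p(b_1,y)\with p(b_2,y))\bigr).
\]
After the $\parr$-rule, a proof must instantiate $x$ or $y$. If it instantiates $x$, the witness must equal both $b_1$ and $b_2$. Conversely, if $b_1=b_2$, take this witness, apply the first $\with$, and instantiate $y$ by $a_i$ in branch $i$. The case of $y$ is symmetric. So $H$ is provable if and only if $a_1=a_2$ or $b_1=b_2$.

Take a new variable $w_j$ for each clause, let $\vec z$ list these and the variables of $\varphi$, and let $S$ be
\[
\vdash\exists\vec z.\bigotimes_j\bigl(H(w_j,z_{j1};w_j,z_{j2})\otimes H(w_j,v_j;z_{j3},v_j)\bigr).
\]
It is provable if and only if some substitution satisfies, for every $j$,
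\[
(w_j=z_{j1}\mbox{ or }w_j=z_{j2})\quad\mbox{and}\quad(w_j=v_j\mbox{ or }z_{j3}=v_j).
\]
This is equivalent to the satisfiability of $\varphi$.

Nothing in $\sk(S)$ is suspendable. A derivation focuses on the tensor and decomposes it. For each $H$ it then applies the two $\with$-rules in the prescribed order and closes four axioms. No other derivation exists. \qed
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:hard}
Fix any atom polarities, and remove from SLL the rule suspend, or the guards, or both. Suppose that $T(S,D)$ is a polynomial-time predicate such that every closed intuitionistic sequent $S$ is provable if and only if $T(S,D)$ holds for some intuitionistic derivation $D$ of $\sk(S)$ in the restricted calculus. Then $\mathrm P=\mathrm{NP}$. The same holds for classical sequents and derivations.
\end{theorem}
\begin{proof}
Given $\varphi$, compute $S$ and $D$ by Lemma~\ref{lem:nosusp} if only suspend is removed, and by Lemma~\ref{lem:noguard} otherwise. Since $D$ is the only candidate, $\varphi$ is satisfiable if and only if $T(S,D)$ holds. \qed
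\end{proof}

\section{Conclusion}\label{sec:conc}

We have given a skolemisation for full first-order linear logic whose admissibility test runs in polynomial time. In the absence of additive branching, proof search makes only the choices of propositional focusing. In its presence, two further kinds of choice suffice, and neither can be removed from the calculus unless $\mathrm P=\mathrm{NP}$.

\emph{Related work:} The plan of focusing after the quantifiers have been erased, and then testing admissibility, is due to Bruni, Ritter and Sch\"urmann~\cite{brs}. Earlier, Shankar~\cite{shankar} used Herbrand functions and unification in intuitionistic proof search, as did Cerrito~\cite{cerrito} and Lincoln and Shankar~\cite{ls} in linear logic. Those methods find witnesses by unification, but quantifier rules remain part of the search.

Clause (P2) adapts Girard's jumps~\cite{girard} and the leaps that Hughes~\cite{hughes} reads off a most general unifier. Hughes's unification nets have a polynomial-time correctness test for the multiplicative fragment without units or exponentials. Heijltjes, Hughes and Stra{\ss}burger~\cite{hhs} treat the purely additive fragment. Acclavio and Manara~\cite{am} combine multiplicatives and additives in nets that record witnesses, for a language without function symbols or exponentials.

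Several of our arguments adapt familiar ones. Lemmas~\ref{lem:normal} and~\ref{lem:focus} are in the tradition of proofs of focusing by permutation~\cite{andreoli,ms}. Lemma~\ref{lem:seq} is a splitting-tensor argument as used for proof nets, and its greedy decomposition resembles the algorithm of Aho, Sagiv, Szymanski and Ullman~\cite{assu}. The multiset equations in Lemma~\ref{lem:nosusp} are a variant of the known hardness of associative-commutative matching~\cite{bkn}.

\emph{Applications:} A propositional focused prover that tracks occurrences becomes a first-order prover once it implements the two marks and Definition~\ref{def:adm}. Our time bound concerns the test on a completed derivation. We give no bound on the number of derivations that a search may have to test, and we leave an incremental version of the test to future work.

\end{document}
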